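# Iterated belief revision: one revision simulates all Darwiche–Pearl revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The postulates of Darwiche and Pearl admit many revisions, with different abilities. A single revision is shown to do what all the others do. Doxastic states are connected preorders over the models of a finite alphabet, and the revising formulae may depend on the current and on the target state.

*Overtaking revision* is a variant of Spohn's conditionalization that measures ranks on the countermodels of the new information. It satisfies the AGM and Darwiche–Pearl postulates. It reproduces every step of every Darwiche–Pearl revision by at most $c$ steps of its own, where $c$ is a large but absolute constant. More generally, it turns every state into every non-flat state by at most $c\log_2 m$ revisions, where $m$ is the size of the largest set of models whose order is completely reversed, erased or learned. No sequence of Darwiche–Pearl revisions takes fewer than $\log_2 m$, even if the operator changes at every step.

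A variant that gives up some of the postulates also reaches the flat state, and reproduces each of the ten revisions analyzed by Liberatore in a constant number of steps. In contrast, every finite combination of operators that are definable in monadic second-order logic, or that shift class indexes by integers, needs $\Omega(n)$ steps over $n$ variables to undo a certain single lexicographic revision.

## 1 Introduction

Postulates do not select a revision. Those of Alchourrón, Gärdenfors and Makinson [AGM85] and of Darwiche and Pearl [DP97] leave a large family to choose from. An agent that commits to one member seems to lose what the others offer.

A physician orders the possible conditions of a patient by plausibility. A test comes back positive, and all conditions that agree with it move ahead of those that do not. The laboratory then calls: the sample was somebody else's. The old order has to be restored. It was lost in one revision. How many does it take to get it back?

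Liberatore [Lib25] calls questions about reachable states *abilities*. A revision is plastic if its sequences turn every doxastic state into every non-flat one. Of the ten revisions he analyzes, three satisfy the Darwiche–Pearl postulates and four are plastic. None does both. He leaves three questions open. Can the number of revisions be in proportion to the size of the change? Is changing beliefs gradually harder than forgetting them and starting again? Does a sensible revision, with no special case in its definition, reach all states including the flat one?

This article determines the number of Darwiche–Pearl revisions needed from any state to any non-flat state, up to a constant factor. It also shows that one fixed revision attains that number. Overtaking revision satisfies the postulates, is plastic, and is never slower by more than a constant factor than an agent who picks the best Darwiche–Pearl revision anew at every step. The factor does not depend on the states or on the alphabet.

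The usual revisions lack this ability even when used together. For a suitable order and test, they need a number of steps linear in the number of variables to solve the physician's problem. That is the order of the cost of rebuilding the whole state.

The closest earlier result is by Liberatore [Lib23], who reduces ten specific change operators to three. Here all Darwiche–Pearl revisions reduce to one of them. Following Spohn [Spo88], Hunter [Hun91] proves that revisions of preorders satisfying the first two Darwiche–Pearl postulates cannot always be undone by a further change on the same formula. There is no conflict with his result: as in all abilities, the formulae used here depend on the state to be reached.

Section 2 defines the revisions and Section 3 the abilities. Section 4 tells which revisions have them. Section 5 concludes. The formal statements and their proofs are in the appendices.

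## 2 Belief revision

The alphabet has $n$ variables. A formula is identified with its set of models, and revising formulae are consistent. A doxastic state is a connected preorder over the models, written as the sequence $C=[C(0),\dots,C(\omega)]$ of its nonempty classes, the most believed first. The flat state has a single class. The most believed models of $A$ are $\min(A)$. Logarithms are in base two.

Lexicographic revision [Spo88, Nay94] is the following, with empty classes removed:
$$C\,\mathrm{lex}(A)=[C(0)\cap A,\dots,C(\omega)\cap A,\;C(0)\setminus A,\dots,C(\omega)\setminus A].$$

Two models are on the same side of $A$ if both satisfy it or both falsify it. A change from $C$ to $D$ by $A$ is:

- **preserving** if $I\le_C J$ is equivalent to $I\le_D J$ for all $I,J$ on the same side of $A$;
- **monotone** if $I\le_C J$ implies $I\le_D J$ for all $I,J$ on the same side of $A$;
- **admissible** if it is preserving, $D(0)=\min(A)$, and $I\le_C J$ implies $I<_D J$ for all $I\in A$ and $J\notin A$.

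Preservation is the semantic form of the Darwiche–Pearl postulates C1, inside $A$, and C2, outside $A$. The condition $D(0)=\min(A)$ is the semantic form of the AGM postulates. The last condition is the independence postulate P, which implies the remaining Darwiche–Pearl postulates C3 and C4 [BM06, JT07].

Monotone changes may forget. On each side of $A$, they keep the order or merge consecutive classes. All ten revisions in [Lib25] are monotone: natural, lexicographic, restrained, radical, very radical, full meet, severe, moderate severe, deep severe and plain severe.

**Overtaking revision** uses the countermodels of $A$ as a ladder, which all models of $A$ climb by the same amount.

The nonempty sets $C(i)\setminus A$, in their order, are the *rungs* $B_1,\dots,B_s$. The nonempty sets $C(i)\cap A$ are the *$A$-parts*. Each has a *level*:

- the rung $B_j$ has level $j$;
- an $A$-part in the same class as $B_j$ has level $j$;
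- an $A$-part that is a whole class, and is preceded by exactly $j$ rungs, has level $j+\frac12$.

The level of $\min(A)$ is denoted $\delta$. It is at least $\frac12$.

**Definition 1.** The overtaking revision $C\,\mathrm{ovr}(A)$ subtracts $\delta$ from the level of every $A$-part, and sorts $A$-parts and rungs by level. The $A$-parts of the same level keep their order. If a rung has that level, the first of them forms a single class with it. Nothing else is merged.

The arithmetic is that of Spohn's conditionalization with firmness one [Spo88]: the best models of $A$ go to zero, and the best countermodels are at one. The scale is different, since only countermodels count as units of distance. Moves by half a step come from improvement operators [KMP10].

**Epiphanic overtaking revision** lets any number of $A$-parts stand on the same rung. It is epiphanic in the sense of [Lib25]: it may erase distinctions unrelated to the new information.

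**Definition 2.** The revision $C\,\mathrm{eovr}(A)$ is defined like $C\,\mathrm{ovr}(A)$, except that all $A$-parts of the same integer level form a single class, together with the rung of that level if there is one.

As an example, let $C=[b_1,b_2,a_1,b_3,a_2,a_3]$ and $A=a_1\cup a_2\cup a_3$. The levels of $a_1,a_2,a_3$ are $\frac52,\frac72,\frac72$, and become $0,1,1$:
$$C\,\mathrm{ovr}(A)=[a_1,\;b_1\cup a_2,\;a_3,\;b_2,\;b_3],\qquad C\,\mathrm{eovr}(A)=[a_1,\;b_1\cup a_2\cup a_3,\;b_2,\;b_3].$$

The usual operators are of two other kinds.

**Definable operators** are given by a formula $\varphi(x,y)$ of monadic second-order logic, the same for all alphabets. It is evaluated on the set of models, with the relation $\le_C$ and a unary predicate for each of a fixed number of input formulae. The new state has $I\le_D J$ exactly when $\varphi(I,J)$ holds. The ten revisions above are definable, already in first-order logic.

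**Additive operators** give the number $i+a$ to the models in $C(i)\cap A$ and the number $i+b$ to those in $C(i)\setminus A$, and sort by these numbers. The integers $a$ and $b$ may be chosen freely at each step. Spohn's conditionalization and the operator of Darwiche and Pearl are additive when applied to class indexes.

## 3 Abilities

A revision is *plastic* if some sequence of revisions turns every state into every non-flat state. It is *fully plastic* if the flat state is reached as well [Lib25]. These abilities do not limit the length of the sequence. The following ones do. Their constants must be the same for all alphabets.

**Universal:** doing quickly what other revisions do at once.

**Definition 3.** A revision is *universal* if, for some constant $c$, every preserving change with a non-flat result is performed by at most $c$ revisions. It is *fully universal* if, for some constant $c$, every monotone change is performed by at most $c$ revisions.

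An AGM revision never turns a non-flat state into the flat one, since its first class is contained in an old class. A universal revision therefore reproduces every step of every Darwiche–Pearl revision. Only the orders before and after the step matter, so the simulated revision may also rely on numerical ranks or on a history. The inverse of a preserving change is preserving. A universal revision therefore also undoes every such step made from a non-flat state.

**Proportionate:** spending few revisions on a small change.

This needs a measure of change. There are three complete changes of mind: inverting the order, forgetting it, and learning it from nothing. They correspond to the damascan, amnesic and learnable abilities of [Lib25]. A change is large if it is complete on many models.

**Definition 4.** In the change from $C$ to $G$, a set of models is:

- *reversed* if no two of its models are tied in $C$, and $G$ orders them strictly in the opposite way;
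- *erased* if no two are tied in $C$, and all are tied in $G$;
- *learned* if all are tied in $C$, and no two are tied in $G$.

The *magnitude* $m(C,G)$ is the largest size of a reversed, erased or learned set. The number $m'(C,G)$ is the largest size of a reversed or learned set.

The magnitude is between $1$ and $2^n$, and is $1$ exactly when $C=G$.

**Definition 5.** A revision is *proportionate* if, for some constant $c$, at most $c\log m(C,G)$ revisions turn every state $C$ into every non-flat state $G$.

A proportionate revision is plastic.

## 4 Results

### 4.1 General results

The postulates limit the speed of change. Turning $C$ into $G$ takes at least $\log m(C,G)$ preserving changes, and at least $\log m'(C,G)$ monotone changes (Theorem 1). For non-flat targets, $6\log m(C,G)$ preserving changes suffice (Theorem 2). As a consequence, a revision is universal exactly when it is proportionate (Corollary 1).

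### 4.2 The abilities of the revisions

Overtaking revision is admissible (Theorem 3). The main result is that it is universal and proportionate (Theorem 4). For a non-flat $G$, let $d_{\rm ovr}(C,G)$ be the least number of overtaking revisions from $C$ to $G$. Let $d_{\rm DP}(C,G)$ be the least number when every step may use a different Darwiche–Pearl revision. For an absolute constant $c$,
$$\log m(C,G)\;\le\;d_{\rm DP}(C,G)\;\le\;d_{\rm ovr}(C,G)\;\le\;c\log m(C,G).$$

The formulae used are disjunctions of conjunctions $C(i)\wedge G(j)$. They have polynomial size when the two states are given as lists of formulae.

The constant from the proof is large. Independently of it, $2n+8$ overtaking revisions always suffice, while every revision needs more than $n-2$ for some non-flat target (Theorem 5).

Epiphanic overtaking revision is fully plastic and fully universal (Theorem 6). It turns every $C$ into every $G$ by at most $c\log m'(C,G)+1$ revisions. It is therefore within a constant factor of the best sequence of monotone changes, and in particular of every mix of the ten revisions.

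No finite set of definable operators is universal, even with the help of all additive operators (Theorem 7). Undoing a certain lexicographic revision takes them $\Omega(n)$ steps, although a single admissible change does it.

## 5 Conclusions

Committing to one Darwiche–Pearl revision need not cost any reachable state, nor more than a constant factor in time.

The number of revisions can be in proportion to the change. Whether forgetting is the better route depends on the revision. On the example of Theorem 7, definable and additive operators cannot beat forgetting and relearning by more than a constant factor. Overtaking revision makes that change in a bounded number of steps.

The variant bears on the third question of [Lib25]. It is fully plastic, and its definition does not mention tautologies. Revising by $\mathsf{true}$ flattens the state because there are no rungs to tell the models apart. It believes the new information, is monotone, and satisfies C2 and P. It violates C1, and its first class may be larger than $\min(A)$. The latter is unavoidable for a fully plastic revision. Whether this is sensible depends on the application.

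Some problems remain open. One is the least constant that a universal admissible revision can have. Another is a characterization of overtaking revision by postulates. A third is the size of the revising formulae when states are stored as histories rather than as lists of classes.

## A General results

A sequence of changes can only alter the order of two models that one of its formulae separates, unless it forgets.

**Theorem 1.** *If $t$ preserving changes turn $C$ into $G$, then $m(C,G)\le 2^t$. If $t$ monotone changes do, then $m'(C,G)\le 2^t$.*

*Proof.* Among more than $2^t$ models, two models $I$ and $J$ are on the same side of all $t$ formulae. If the changes are preserving, $C$ and $G$ compare them in the same way. This is false for any two models of a reversed, erased or learned set.

If the changes are monotone, $I\le_C J$ implies $I\le_G J$, and the same holds with $I$ and $J$ swapped. One of these implications is false for any two models of a reversed or learned set. ∎

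In the other direction, a change of small magnitude leaves the order intact on each of a few sets.

**Lemma 1.** *The models can be partitioned into at most $m(C,G)^2$ sets on each of which $C$ and $G$ coincide. Each set is a union of* cells*, the nonempty sets $C(i)\cap G(j)$.*

*Proof.* Let $m=m(C,G)$. Order the cells by setting $(i,j)\prec(i',j')$ if $i<i'$ and $j<j'$. The two states coincide on the union of a chain. Dilworth's theorem [Dil50] states that a finite partial order can be partitioned into as many chains as the size of its largest antichain.

Take an antichain of $a$ cells. List it by increasing $i$, and by decreasing $j$ for equal $i$. Since the cells are incomparable, $j$ never increases along the list.

The cells with the same $i$ are consecutive. One model from each gives a learned set, so they are at most $m$. The cells with the same $j$ are also consecutive. They give an erased set, so they are at most $m$.

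Two cells at distance $m$ in the list therefore differ in both indexes. The cells in positions $1,m+1,2m+1,\dots$ give a reversed set of size $\lceil a/m\rceil$. This proves $a\le m^2$. ∎

These sets can be separated by radix sort, and then interleaved by running radix sort backwards. The same scheme is used for permutations by Bonnet, Bourneuf, Geniet and Thomassé [BBGT24, Lemma 2.2].

**Theorem 2.** *If $G$ is not flat, at most $6\log m(C,G)$ changes turn $C$ into $G$, each of one of two kinds:*

1. *from a state $D$ to $D\,\mathrm{lex}(A)$;*
2. *from $D\,\mathrm{lex}(A)$ to a non-flat state $D$.*

*All formulae $A$ are unions of cells.*

*Proof.* If $m=m(C,G)$ is $1$, no change is needed. Otherwise, let $t=\lceil 2\log m\rceil\le 3\log m$. Label the sets of Lemma 1 with distinct strings of $t$ bits. Let $A_r$ be the set of models whose label has $1$ in position $r$.

Revise $C$ lexicographically by $A_1,\dots,A_t$, skipping the empty ones. Do the same with $G$. In both results, two models with different labels are ordered by the last bit where the labels differ. Two models with the same label keep their initial order, which is the same in $C$ and $G$. The two results are therefore equal.

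Follow the first sequence forwards and the second backwards. No state of the second is flat, because lexicographic revision never merges classes. ∎

**Corollary 1.** *The following are equivalent for a revision: it is universal; it performs every change of the two kinds of Theorem 2 in a bounded number of steps; it is proportionate.*

*Proof.* Changes of the two kinds are preserving, and their result is flat only if nothing changes. So the first condition implies the second. The second implies the third by Theorem 2. The third implies the first because a preserving change has magnitude at most $2$ by Theorem 1. ∎

## B Overtaking revision

**Theorem 3.** *Overtaking revision is admissible.*

*Proof.* The levels of the $A$-parts do not decrease along $C$, and all are lowered by the same amount. Parts of equal level keep their order, and no two are merged. The rungs also stay distinct and in order. The change is therefore preserving.

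The first $A$-part is $\min(A)$. It gets level $0$, where there is no rung, so it is the new first class.

If $I\in A$, $J\notin A$ and $I\le_C J$, the level of the part of $I$ is at most that of the rung of $J$. Subtracting $\delta>0$ makes it strictly smaller. ∎

Lemmas 2 to 7 hold for both $\mathrm{ovr}$ and $\mathrm{eovr}$. A transformation is *cheap* if it takes a number of revisions bounded by an absolute constant. A *block* is a sequence of consecutive classes, possibly empty, and $|X|$ is the number of classes of the block $X$. States are written as concatenations of blocks. Revising by a block means revising by the union of its classes.

Climbing by half a step splits or joins many classes at once.

**Lemma 2.** *Two revisions split any number of classes, each into a given first and second half. Four revisions join any number of disjoint pairs of adjacent classes, provided that the result is not flat. In both cases one revision suffices if $C(0)$ is not involved.*

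*Proof.* To split classes other than $C(0)$, revise by the union of $C(0)$ and their first halves. Then $\delta=\frac12$, and $C(0)$ stays first. A first half goes from the level $j$ of its second half to $j-\frac12$, immediately before it. No two $A$-parts share a level, so the two revisions agree. To split $C(0)$, revise next by its first half, which goes from level $1$ to level $0$.

To join pairs that do not contain $C(0)$, revise by the union of $C(0)$ and the second members of the pairs. Again $\delta=\frac12$. The first member of a pair is a rung $B_j$. The second goes from $j+\frac12$ to $j$ and joins it. No two $A$-parts share a level.

It remains to join the first two classes of a state $C(0)\,C(1)\,R$, with $R$ nonempty. For $\mathrm{eovr}$, revise by $C(0)\cup C(1)$: both classes go to level $0$ and merge. For $\mathrm{ovr}$, revise by $R$. Its classes go to level $0$ and keep their order, which gives $R\,C(0)\,C(1)$. Join the pair as above. Then revise by the joined class, which moves it to the front. ∎

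Climbing by a whole number of steps copies an interleaving from one place to another.

Let $w$ be a word over $\{0,1\}$. Let $X$ and $Y$ have as many classes as $w$ has zeros and ones, respectively. The block $w(X,Y)$ has the classes of $X$ at the zeros and those of $Y$ at the ones, both in their order. For example, $w=10110$ gives $y_1x_1y_2y_3x_2$.

**Lemma 3.** *If $w$ begins with $1$ and $|X'|=|X|$, the following transformation is cheap:*
$$X'\;Z\;w(X,Y)\;R\quad\longrightarrow\quad w(X',Y)\;Z\;X\;R.$$
*Every rearrangement of a bounded number of blocks is cheap.*

*Proof.* Let $d=|X'|+|Z|$. If $d=0$, nothing changes. If $d>0$ and the state has only two classes, they are $Z$ and $Y$, and revising by $Y$ swaps them.

Otherwise, join the last class of $X'Z$ with the next class, which is the first of $Y$. Then revise by $Y$. The rungs are the classes of $X'ZXR$. The first class of $Y$ has level $d$, so $\delta=d$ and this class goes to level $0$.

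Every other class of $Y$ is preceded by some number $j\le|X|$ of classes of $X$. It goes from level $d+j+\frac12$ to level $j+\frac12$. This level is not an integer, so nothing merges. The class lands after exactly $j$ rungs, the first $j$ classes of $X'$. The result is as claimed.

When $X$ and $X'$ are empty, the transformation turns $ZYR$ into $YZR$. Moving blocks to the front one at a time gives every rearrangement. ∎

The *shuffle* $\sigma_w$ turns a block $XY$ into $w(X,Y)$, where $|X|$ is the number of zeros of $w$. It is a fixed permutation of $|w|$ positions, and does not depend on the content of the classes.

A block can be shuffled at the price of unshuffling another.

**Lemma 4.** *Let $T$ and $U$ be disjoint blocks of $|w|$ classes each. Turning $T$ into $\sigma_w(T)$ and $U$ into $\sigma_w^{-1}(U)$, with no other change, is cheap.*

*Proof.* Write $T=X'Y'$ and $U=w(X,Y)$, with $|X'|=|X|$ and $|Y'|=|Y|$. If $w$ is constant there is nothing to do.

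Otherwise, let $w=0^kv$ with $v$ beginning with $1$. Write $X=X_1X_2$ and $X'=X'_1X'_2$ with $|X_1|=|X'_1|=k$. Then $U=X_1\,v(X_2,Y)$.

Rearrange the state so that it begins with $X'_2\,v(X_2,Y)$. Lemma 3 turns this into $v(X'_2,Y)\,X_2$. Move $X'_1$ just before the first of these two blocks and $X_1$ just before the second. The state now contains the blocks $w(X',Y)$ and $X$.

The same argument with $0$ and $1$ exchanged replaces $Y$ by $Y'$ in the interleaving. The state then contains $w(X',Y')=\sigma_w(T)$, $X$ and $Y$. A final rearrangement puts the first in the place of $T$, and $XY=\sigma_w^{-1}(U)$ in the place of $U$. ∎

Using part of the data as working space is an idea of Kronrod [Kro69]. The difficulty here is that the working space $U$ is left in disorder, and repairing it by Lemma 4 disorders another block.

Ties remove the difficulty. Two blocks can be joined class by class and shuffled as one. This buys two shuffles for one unshuffle, and the spare shuffle pays for the repair. Aligning the two blocks is itself a shuffle, the perfect shuffle $\pi_k=\sigma_{(01)^k}$, which is obtained first.

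**Lemma 5.** *In a state of at least $6k$ classes, applying $\pi_k$ or $\pi_k^{-1}$ to a block of $2k$ classes, with no other change, is cheap.*

*Proof.* Write $\pi$ for $\pi_k$. Move the given block $T_1$ to the front; it is moved back at the end. The state is $T_1T_2T_3R$, with each $T_i$ of $2k$ classes. Name the classes as follows:
$$T_1=x_1\cdots x_k\;y_1\cdots y_k,\qquad T_2=x_{k+1}\cdots x_{2k}\;y_{k+1}\cdots y_{2k}.$$

1. Rearrange $T_1T_2$ into $x_1\cdots x_{2k}\;y_1\cdots y_{2k}$.
2. Join $x_{2i-1}$ with $x_{2i}$, and $y_{2i-1}$ with $y_{2i}$, for every $i$. This gives a block of $2k$ classes.
3. By Lemma 4, apply $\pi$ to this block and $\pi^{-1}$ to $T_3$.
4. Split the joined classes. The state begins with the groups $x_{2i-1}\,x_{2i}\,y_{2i-1}\,y_{2i}$ for $i=1,\dots,k$.
5. Swap the two middle classes of every group, by joining them and splitting them in the opposite order.

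The state now begins with $x_1y_1x_2y_2\cdots x_{2k}y_{2k}$. It is therefore
$$\pi(T_1)\;\pi(T_2)\;\pi^{-1}(T_3)\;R.$$
By Lemma 4, apply $\pi$ to the third block and $\pi^{-1}$ to the second. The result is $\pi(T_1)\,T_2\,T_3\,R$.

None of the listed states is flat. Each step is a rearrangement, a join, a split or an application of Lemma 4, and so is its inverse. Running the steps backwards applies $\pi^{-1}$. ∎

**Lemma 6.** *In a state of at least $6|w|$ classes, applying $\sigma_w$ or $\sigma_w^{-1}$ to a block of $|w|$ classes, with no other change, is cheap.*

*Proof.* Let $k=|w|$. As before, the state can be taken to be $T_1T_2T_3R$, where $T_1$ is the given block and each $T_i$ now has $k$ classes.

1. Apply $\pi_k$ to $T_1T_2$, by Lemma 5.
2. Join the $i$-th class of $T_1$ with the $i$-th class of $T_2$, for every $i$. They are now adjacent. This gives a block of $k$ classes.
3. By Lemma 4, apply $\sigma_w$ to this block and $\sigma_w^{-1}$ to $T_3$.
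4. Split the joined classes, with the class of $T_1$ first. This restores the number of classes.
5. Apply $\pi_k^{-1}$ to the first $2k$ classes, by Lemma 5.

Step 3 permutes the classes of $T_1$ and those of $T_2$ in the same way. The state is therefore
$$\sigma_w(T_1)\;\sigma_w(T_2)\;\sigma_w^{-1}(T_3)\;R.$$
Lemma 4 restores the second and third blocks. Running the steps backwards applies $\sigma_w^{-1}$. ∎

A shuffle of the whole state leaves no working space. It is done in a bounded number of pieces, each using the others as working space.

**Lemma 7.** *Turning a state $XY$ into $w(X,Y)$ is cheap, and so is the inverse transformation.*

*Proof.* Let $K=|w|$ be the number of classes. If $K<6$, both are rearrangements of at most five blocks.

Otherwise, let $k=\lfloor K/6\rfloor$, so that $K\le 6k+5\le 11k$. Cut $w$ into $p\le 11$ words $w_1\cdots w_p$ of length at most $k$. Cut $X=X_1\cdots X_p$ and $Y=Y_1\cdots Y_p$ according to their numbers of zeros and ones. Then
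$$w(X,Y)=w_1(X_1,Y_1)\cdots w_p(X_p,Y_p).$$
Rearrange $XY$ into $X_1Y_1\cdots X_pY_p$, and apply Lemma 6 to each block $X_iY_i$. The inverse transformation takes the inverse steps. ∎

**Theorem 4.** *There is an absolute constant $c$ such that, over every finite alphabet, at most $c\log m(C,G)$ overtaking revisions turn every state $C$ into every non-flat state $G$. All revising formulae are unions of cells. In particular, overtaking revision is plastic and universal. The same holds for epiphanic overtaking revision.*

*Proof.* By Theorem 2 and Corollary 1, it suffices to show that the two kinds of change in Theorem 2 are cheap.

Given $D$ and $A$, let $X$ be the sequence of the $A$-parts of $D$ and $Y$ the sequence of its rungs. Then $D\,\mathrm{lex}(A)=XY$.

Split every class of $D$ that meets both sides of $A$, with its $A$-part first. The result is $w(X,Y)$ for some $w$, and Lemma 7 turns it into $XY$. In the other direction, Lemma 7 turns $XY$ into $w(X,Y)$. If $D$ is not flat, Lemma 2 joins the split classes back.

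Classes are only ever split along the formulae of Theorem 2 or where they had been joined. All classes, halves and revising formulae are therefore unions of cells. ∎

For the largest changes, forgetting and relearning is faster than this construction.

**Theorem 5.** *At most $2n+8$ overtaking revisions turn every state into every non-flat state. For every revision and every initial state, some non-flat state is not reached by $n-2$ or fewer revisions.*

*Proof.* Join the classes after the first in adjacent pairs, and repeat. Each round is one revision by Lemma 2. After $n$ rounds at most two classes remain.

Two revisions split them along $G(0)$. At most two resulting classes are contained in $G(0)$, and revising by each moves it to the front. Four more revisions join the classes into $[G(0),\,\mathsf{true}\setminus G(0)]$.

From now on, every class after the first is a union of consecutive classes of $G$. Split each union of two or more as evenly as possible, and repeat. This gives $G$ in at most $n$ rounds of one revision each.

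For the second claim, let $N=2^n$. Each step either revises by one of $2^N-1$ sets or is omitted. At most $2^{Nt}$ states are therefore reached in $t$ steps or fewer. The states without ties are $N!\ge(N/e)^N>2^{N(n-2)}$. ∎

## C Epiphanic overtaking revision

The variant differs from overtaking revision only in merging consecutive classes of the same level. It never merges two rungs, and level $0$ contains only models of $A$. It is therefore monotone, satisfies C2 and P, and believes the new information.

It can also merge any runs of consecutive classes in a single step.

**Theorem 6.** *At most $c\log m'(C,G)+1$ epiphanic overtaking revisions turn every state $C$ into every state $G$, where $c$ is the constant of Theorem 4. This revision is fully plastic and fully universal.*

*Proof.* Let $H$ be the state whose classes are the cells $C(i)\cap G(j)$, sorted by $j$ and then by $i$. If $H$ is flat, then $C=G$. Assume it is not.

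Models tied in $H$ are tied in $C$, so no set of two or more models is erased from $C$ to $H$. Models tied in $C$ but not in $H$ are not tied in $G$. If $I<_C J$ and $J<_H I$, then $J<_G I$. A set learned or reversed from $C$ to $H$ is thus also learned or reversed from $C$ to $G$. This proves $m(C,H)\le m'(C,G)$. By Theorem 4, at most $c\log m'(C,G)$ revisions reach $H$.

Every class of $G$ is a union of consecutive classes of $H$. For $j\ge1$, let $B_j$ be the first class of $H$ inside $G(j)$. Revise by the set $A$ of all models that are in no $B_j$.

The rungs are exactly the sets $B_j$. The $A$-parts inside $G(j)$ have level $j+\frac12$, for every $j\ge0$. Hence $\delta=\frac12$, all models of $G(j)$ end at level $j$, and the result is $G$.

The target is arbitrary, so the revision is fully plastic. A monotone change has $m'\le2$ by Theorem 1, so it takes at most $c+1$ revisions. ∎

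## D Definable and additive operators

Overtaking revision can pull many adjacent classes far apart from each other in one step. Definable and additive operators cannot.

Given a positive integer $L$, a *window* of a state is the union of at most $L$ consecutive classes.

**Lemma 8.** *For every definable operator there is a constant $q$, independent of $n$ and $L$, such that every window of the old state is covered by $q$ windows of the new state. For additive operators, $q=2$.*

*Proof.* Let $S$ be a window of the old state $C$, and let $D$ be the new state.

For an additive operator, the numbers given to $S\cap A$ lie among $L$ consecutive integers. All numbers are integers, so one window of $D$ covers $S\cap A$. Another covers $S\setminus A$.

Now let the operator be defined by $\varphi(x,y)$, with $p$ input formulae. Two models of the same class that satisfy the same inputs are swapped by an automorphism of the structure. Since $D$ is connected, they are tied in $D$. Therefore $S$ meets at most $2^pL$ classes of $D$.

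The *type* of $I\in S$ is the set of monadic second-order formulae, of quantifier rank at most that of $\varphi$, that $I$ satisfies in the structure restricted to $S$. The number of types is bounded by a number $r$ that depends only on $\varphi$.

The whole structure is the ordered sum of the models before $S$, of $S$, and of the models after $S$. The composition theorem for monadic second-order logic states that the theory of such a sum up to a given quantifier rank, with distinguished elements, is determined by the theories of its parts up to that rank (see [Mak04]). If $I,I'\in S$ have the same type and $J\notin S$, it gives
$$I\le_D J\iff I'\le_D J,\qquad J\le_D I\iff J\le_D I'.$$

Let $I$ and $I'$ be a least and a greatest model of a type according to $D$. If they are tied, one class covers the type. Otherwise, no $J\notin S$ satisfies $I\le_D J\le_D I'$, since that would imply $I'\le_D J\le_D I$. All classes of $D$ from that of $I$ to that of $I'$ are then contained in $S$. They are at most $2^pL$, so $2^p$ windows cover the type. The claim holds with $q=2^pr$. ∎

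**Theorem 7.** *For every $n\ge2$ there are a state $G$ and a formula $A$ with the following properties.*

1. *The change from $G\,\mathrm{lex}(A)$ to $G$ is a single admissible change.*
2. *For every finite set of definable operators there is $\varepsilon>0$, independent of $n$, such that these operators and the additive ones need at least $\varepsilon n$ steps to perform this change.*

*Proof.* Read the models as binary numbers, and let $G$ list them in increasing order, one per class. Let $A$ be the conjunction of the $\lfloor n/2\rfloor$ least significant variables. Let $C=G\,\mathrm{lex}(A)$ and $L=2^{\lfloor n/2\rfloor}$.

The change from $C$ to $G$ by $\neg A$ is preserving. The class $G(0)$ falsifies $A$, so it is $\min(\neg A)$ in $C$. No model of $\neg A$ is less than or equal to a model of $A$ in $C$, so P holds vacuously. The change is admissible.

The formula $A$ has at least $L$ models. The first $L$ classes of $C$ therefore form a window $S$ consisting of $L$ models of $A$. The indexes in $G$ of two models of $A$ differ by at least $L$. Covering $S$ thus takes $L$ windows of $G$.

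Let $q\ge2$ be the largest of the constants of Lemma 8 for the given operators. After $t$ steps, $q^t$ windows cover $S$. Reaching $G$ requires $q^t\ge L$, that is, $t\ge\lfloor n/2\rfloor/\log q$. ∎

This is the order of the cost of starting again. Two full meet revisions reach $[G(0),\,\mathsf{true}\setminus G(0)]$ from every state, for every non-flat $G$ [Lib25]. At most $n$ lexicographic revisions then sort the models by the binary digits of their index in $G$.
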